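\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Which Min--Max Rules Can Select from Private Candidates for Free?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Talwar showed how to compete with the best of $K$ runs of $\eps$-differentially private algorithms at privacy cost $O(\eps)$, whatever the value of $K$. We determine how far this extends beyond the maximum. Take any rule that picks a run by a formula in maxima and minima of the scores, and ask for a private algorithm that gives every outcome at least a constant fraction of the probability that the rule gives it. For purely private candidates with tie-free scores, we characterize the families of rules for which the privacy overhead can be independent of $K$. Overhead $O(\log(1/\delta))$ under $(\cdot,\delta)$-privacy is possible exactly when a combinatorial parameter, the width, is bounded. Constant overhead under pure privacy is possible exactly when a second parameter is bounded as well. One alternation of max and min already costs a factor $\Theta(\log K)$, and a complete alternating tree of fixed depth $d$ costs $\Theta(\log^{d-1}K)$.

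The lower bounds hold for algorithms with unlimited access to the data and the candidates. They rest on a new theorem about Boolean functions: a monotone function that cannot be made constant by fixing fewer than $k$ variables has a restriction whose threshold window, measured in log-odds, has length $O(1/\log k)$. This bound is tight.
\end{abstract}
\maketitle

\section{Introduction}

Differential privacy~\cite{DMNS} limits how much one record can affect the output of a computation.

\begin{definition}
A randomized algorithm $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(D)\in E]\le e^{\eps}\Pr[\M(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record. The case $\delta=0$ is called $\eps$-DP, or pure DP.
\end{definition}

Suppose we have $K$ \emph{candidates} $\M_1,\dots,\M_K$, each an $\eps$-DP algorithm that returns a sample $y$ with a real score $q(y)$. Running each of them once and publishing the best sample can cost $K\eps$. Liu and Talwar~\cite{LT} took this naive algorithm as their benchmark, and showed that a version with a random number of runs competes with it at cost $3\eps$. They also showed that a constant factor must be lost.

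The maximum is only one way to pick a run. An analyst may report the third best run, to discount luck. She may try each hyperparameter setting in several environments, and report the worst run of the setting whose worst run is best. She may have a deeper hierarchy of choices, some hers and some adversarial. This leads to our question: \emph{for which selection rules can the privacy overhead be made independent of the number of candidates?}

We consider all rules built from maxima and minima. Such a \emph{rule} is given by a nonconstant monotone function $f:\{0,1\}^K\to\{0,1\}$. On scores $q_1,\dots,q_K$, its winning score is
\[
V_f(q)=\max_{T:\,f(\one_T)=1}\ \min_{j\in T}q_j .
\]
The naive algorithm $\Sel_f$ runs every candidate once, independently, and returns the index and the sample of the candidate that holds the winning score. Throughout, candidates are purely private and their score distributions have no atoms. For scores of finite precision, the latter can be arranged by appending random digits.

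\begin{definition}
An algorithm $\A$ \emph{$\rho$-imitates} $f$ on given candidates if $\Pr[\A(D)\in E]\ge\rho\Pr[\Sel_f(D)\in E]$ for all $D$ and $E$. The rule $f$ is \emph{$(\eps,\eps',\delta,\rho)$-imitable} if, for every tuple of $\eps$-DP candidates, some $(\eps',\delta)$-DP algorithm $\rho$-imitates it.

A family $\F$ of rules is \emph{free under pure DP} if there are $c,\rho>0$ such that each $f\in\F$ is $(\eps,c\eps,0,\rho)$-imitable for all $\eps\in(0,1]$. It is \emph{free under approximate DP} if there are $c,\rho>0$ such that each $f\in\F$ is $(\eps,c\eps\ln\frac1\delta,\delta,\rho)$-imitable for all $\eps\in(0,1]$ and $\delta\in(0,\frac12]$.
\end{definition}

The random stopping algorithm of~\cite{LT} shows that the maxima form a free family under pure DP, with $c=3$ and $\rho=1/4$ (Lemma~\ref{lem:LT}). The general answer depends on how many scores must be fixed in order to force a winner.

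\begin{definition}
A \emph{menu} is a tuple of pairwise disjoint, nonempty, finite lists $L_1,\dots,L_K\subset\R$ of possible scores. Candidate $i$ is an \emph{$s$-contender} if one can fix its score and at most $s$ other scores, each from its own list, so that $i$ wins however the remaining scores are chosen from their lists. We call such a partial assignment a \emph{witness}.

The \emph{width} $w(f)$ is the least $s$ such that every menu has an $s$-contender. The \emph{growth exponent} $a(f)$ is the least $a\ge0$ such that every menu has at most $(s+2)^a$ $s$-contenders, for every integer $s\ge0$.
\end{definition}

For instance, the maximum has width $0$ and growth exponent at most $1$. Our main result is a classification.

\begin{theorem}\label{thm:main}
Let $\F$ be any family of rules.
\begin{enumerate}[(a)]
\item $\F$ is free under approximate DP if and only if $w$ is bounded on $\F$. In that case $\Sel_f$ itself has the required privacy.
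\item $\F$ is free under pure DP if and only if $w$ and $a$ are both bounded on $\F$. In that case one can take $\rho=1-\beta$ for any $\beta\in(0,1)$, with $c$ depending only on $\beta$ and the two bounds. The algorithm uses the candidates as black boxes and calls them $\mathrm{poly}(K/\beta)$ times in expectation.
\end{enumerate}
\end{theorem}

The central difficulty is in the lower bounds. Width is an exact, worst-case notion, and it can be large because of score patterns that look far too unlikely to matter. We have to turn it into distributions on which the rule leaks. The tool is a statement about Boolean functions.

Let $\kappa(f)$ be the least $k$ such that every restriction of $f$ can be made constant by fixing at most $k$ more variables. The \emph{window} of a nonconstant monotone function is the length of the interval of log-odds $\ln\frac p{1-p}$ over which its mean, on independent bits of bias $p$, climbs from $1/4$ to $3/4$.

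\begin{theorem}\label{thm:window}
There is an absolute constant $C$ such that every monotone $f$ with $\kappa(f)\ge2$ has a nonconstant restriction with window at most $C/\ln\kappa(f)$.
\end{theorem}

No symmetry is assumed, and the bound does not involve the number of variables. A short window magnifies small changes in the candidates, which gives the following.

\begin{theorem}\label{thm:kappa}
If $f$ is $(\eps,\eps',\delta,\rho)$-imitable and $\delta\le\rho/4$, then $e^{\eps'}\ge\rho\,\eps\ln\kappa(f)/(4C)$.
\end{theorem}

So a constant final budget leaves each run a budget of only $O(1/(\rho\log\kappa(f)))$. Theorem~\ref{thm:window} is tight up to the constant, and so is Theorem~\ref{thm:kappa} for $\eps'=1$ and small constant $\rho$.

We add three comments on scope. First, the lower bounds do not limit computation: the algorithm may read the data, know the candidates' code, and rerun them at will. Second, they concern imitation of the naive algorithm, and say nothing about other benchmarks, such as a rule applied to the candidates' medians. Theorem~\ref{thm:kappa} does need less than imitation, namely that the returned score lies between the quartiles of the naive winning score with probability $\rho/2$. Third, the pure DP algorithm is efficient in oracle calls, but we make no claim about its other computation.

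Section~\ref{sec:app} works out the following consequences.

\medskip\noindent{\bf Nested selection:} A private selection is itself a private candidate, so one might hope to imitate $d$ alternating levels of max and min with overhead $3^d$. This fails already for $d=2$. For the complete alternating tree of fixed depth $d$, at final budget $1$ and $\rho=1/16$, the optimal overhead is $\Theta(\log^{d-1}K)$.

\medskip\noindent{\bf Best team by weakest member:} Fix any collection of teams of at most $r$ candidates, overlapping arbitrarily, and judge each team by its lowest score. For bounded $r$ these rules are free under pure DP. They include the $r$-th largest score.

\medskip\noindent{\bf Pure versus approximate privacy:} The maximum is free in both senses, but in general the two differ. We construct rules of width at most $2$ whose pure overhead is $\Omega(\log K/\log\log K)$ for every fixed $\rho$.

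\subsection{Other Related Work}
Private amplification by repetition goes back to Gupta et al.~\cite{GLMRT}. After~\cite{LT}, Papernot and Steinke~\cite{PS} improved the constant and treated R\'enyi DP, and Cohen et al.~\cite{CLNSS} gave a common framework for selection and testing. Koskela et al.~\cite{KRW} analyzed privacy profiles, and Ghazi et al.~\cite{GKKKMZ} obtained ex-post guarantees. Chaturvedi et al.~\cite{CHU} proved nearly matching bounds for the testing problem of~\cite{LT}. In these works a selection returns a maximum, or the first item to pass a test. Closest to our question, Jiang et al.~\cite{JZJ} formulate the problem of privately aggregating one-bit outputs of private mechanisms, and study the majority. We know of no earlier classification of rules.

The theorems of Friedgut and Bourgain~\cite{Fri}, Hatami~\cite{Hat}, and Keevash et al.~\cite{KLLM} describe a function with a coarse threshold up to an error in measure, or find a few variables that raise its mean. Theorem~\ref{thm:window} assumes coarseness of all restrictions and obtains an exact certificate. Its proof uses~\cite{KLLM}. The idea of reaching a certificate by fixing variables so as to push the critical probability to an extreme is due to Blanc et al.~\cite{BKLT}, who apply it to functions already known to have small certificates. The parameter $\kappa$ has been used in query complexity; see, e.g.,~\cite{LZ}.

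Several other ingredients are borrowed. Packing arguments appear in~\cite{HT} and~\cite[Appendix D]{LT}. The reduction to randomized response is from~\cite{KOV}, and paying for privacy only until a likely event occurs is familiar from~\cite{GLMRT,CL}. Revealing a random point through many weak observations is a discrete form of stochastic localization~\cite{Eld}. Our pure DP algorithm combines the rejection sampler and the log-odds viewpoint of~\cite{LT} with a Lipschitz envelope, as in~\cite{NRS,BCSZ}, and with Bernstein polynomials, as in Bernoulli factories~\cite{KO}.

\subsection{Organization}
Section~\ref{sec:prelim} collects basic facts, and Section~\ref{sec:window} proves Theorem~\ref{thm:window}. The privacy lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:upper} gives the algorithms and completes the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:app} treats the examples. One approximation lemma is proved in the appendix.

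\section{Preliminaries and Notation}\label{sec:prelim}

For a monotone $g$, let $g_{J\to b}$ be the restriction that sets the variables in $J$ to the bit $b$. We call $J$ a \emph{$b$-certificate} if $g_{J\to b}\equiv b$. By monotonicity, $\kappa(f)$ is the least $k$ such that every restriction of $f$ has a certificate of size at most $k$. Every rule has $\kappa\ge1$.

Let $\mu_g(\theta)$ be the mean of $g$ on independent bits with log-odds $\theta$. For nonconstant $g$, define $\theta^-(g)$ and $\theta^+(g)$ by $\mu_g(\theta^-)=1/4$ and $\mu_g(\theta^+)=3/4$. The window is $\Delta(g)=\theta^+(g)-\theta^-(g)$. Passing to the dual function $1-g(\one-x)$ reflects the interval $[\theta^-,\theta^+]$ about $0$ and exchanges the two kinds of certificate.

The winning score exceeds $t$ exactly when $f$ accepts the pattern $(\one[q_j>t])_j$. Candidate $i$ wins exactly when it is \emph{pivotal} for the pattern $(\one[q_j>q_i])_{j\ne i}$, meaning that $f$ equals $x_i$ there. Let $\Pi_i(p)$ be the probability that $i$ is pivotal when the bits are independent with means $p\in[0,1]^K$. On a fixed dataset, let $Q_j$ be the output law of $\M_j$, and let $p_j(t)$ be the probability that its score exceeds $t$. Then the output $(i,y)$ of $\Sel_f$ has law
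\begin{equation}\label{eq:law}
Q_i(dy)\,\Pi_i\big(p(q(y))\big).
\end{equation}

For $\theta\in\R^K$, define the \emph{tilt} $p^\theta$ by $p^\theta_j=p_je^{\theta_j}/(1-p_j+p_je^{\theta_j})$. We write $\|\theta\|$ for the maximum norm. For $\eps$-DP candidates, moving to an adjacent dataset tilts $p(t)$ by some $\theta$ with $\|\theta\|\le2\eps$.

When we construct a candidate that draws its score from a list in a menu, it is understood to add independent continuous noise too small to reorder distinct entries.

\begin{lemma}[from \cite{LT}]\label{lem:LT}
For every $\eps>0$, a black-box $3\eps$-DP algorithm $\frac14$-imitates the maximum on $\eps$-DP candidates.
\end{lemma}
\begin{proof}
Run uniformly random candidates, stop after each run with probability $1/K$, and return the best. This is Algorithm~2 of~\cite{LT}. Summing over the number of runs, its output law is $Q_i(dy)/(1+(1-1/K)\Lambda)^2$, where $\Lambda=\sum_jp_j(q(y))$. This is $3\eps$-DP. For the maximum, $\Pi_i(p)=\prod_{j\ne i}(1-p_j)\le\min\{1,e^{1-\Lambda}\}\le4/(1+\Lambda)^2$.
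\end{proof}

\begin{lemma}\label{lem:kw}
$\kappa(f)\le w(f)+1$.
\end{lemma}
\begin{proof}
Given a restriction, give each variable set to $1$ a single positive score, each variable set to $0$ a single negative score, and each free variable one score of each sign. Some witness fixes at most $w(f)+1$ scores and determines the winning score. The sign of the winning score is the value of the restriction.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $g_1,g_2$ be monotone functions of the same variables, with $\kappa(g_1),\kappa(g_2)\le k$. There is a decision tree that determines both and has the following property. If the bits are independent and take each value with probability at least $\eta$, then for every integer $r\ge0$ the tree reads more than $2kr$ bits with probability at most $\exp(-r\eta^{2k})$. It reads at most $2k\eta^{-2k}$ bits in expectation.
\end{lemma}
\begin{proof}
Proceed in rounds, until the bits read so far make both functions constant. In each round take a certificate of the current $g_1$, and then a certificate of $g_2$ restricted further by the first one. Read these at most $2k$ bits. With probability at least $\eta^{2k}$ they match the certificates, and the process ends.
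\end{proof}

\section{Sharp thresholds from large certificates}\label{sec:window}

We use the sharp form of Bourgain's theorem.

\begin{theorem}[Keevash, Lifshitz, Long and Minzer {\cite[Theorem 1.4]{KLLM}}]\label{thm:KLLM}
There is an absolute constant $C_1\ge1$ with the following property. Let $g$ be monotone, $p\le1/2$ and $L\ge1$. Suppose that at bias $p$ the mean of $g$ lies in $[1/4,3/4]$ and its total influence $\sum_i\Pr[i\text{ is pivotal}]$ is at most $L/p$. Then setting some $C_1L$ or fewer variables to $1$ raises the mean at bias $p$ by at least $e^{-C_1L}$.
\end{theorem}

By the Margulis--Russo formula, $\mu_g'(\theta)$ is $p(1-p)$ times the total influence. So for $\theta\le0$ the influence hypothesis holds whenever $2\mu_g'(\theta)\le L$.

The first step shows that, if all windows are long, a few fixed variables destroy all small certificates of one kind.

\begin{lemma}\label{lem:push}
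Let $S\ge1$, and suppose that every nonconstant restriction of $f$ has window at least $1/S$. Let $g$ be such a restriction and let $m\ge2$. Then there are a bit $b$ and a set $J$ of at most $e^{O(S)}\ln m$ variables such that $g_{J\to b}$ has no $(1-b)$-certificate of size at most $m$.
\end{lemma}
\begin{proof}
By duality we may assume $\theta^-(g)+\theta^+(g)\le0$, so that $\theta^-(g)\le-1/(2S)$. We take $b=1$ and set variables to $1$ in phases. Let $h$ denote the current restriction. Setting variables to $1$ never decreases $\mu_h$ at any point.

At the start of a phase, let $\theta_0=\theta^-(h)$ and $\theta_1=\theta_0+1/(2S)\le0$. The phase continues as long as $\mu_h(\theta_1)<3/4$. During that time $\mu_h$ takes values in $[1/4,3/4]$ on $I=[\theta_0,\theta_1]$.

A step of the phase goes as follows. Let $\theta_*$ maximize $\mu_h(\theta)-2S\theta$ on $I$. Comparing with $\theta_0$ gives $2S(\theta_*-\theta_0)\le1/2$. Hence $\theta_*+1/(4S)\le\theta_1$, and
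\[
\mu_h(\theta_*+u)\le\mu_h(\theta_*)+2Su\qquad\text{for }0\le u\le1/(4S).
\]
In particular $\mu_h'(\theta_*)\le2S$. Theorem~\ref{thm:KLLM} lets us set at most $4C_1S$ variables to $1$ and raise $\mu_h(\theta_*)$ by at least $\alpha=e^{-4C_1S}\le1/2$. The new mean is nondecreasing in $\theta$, so at $\theta_*+u$ it exceeds the old one by at least $\alpha-2Su$. Therefore $\int_I\mu_h$ grows by at least $\alpha^2/(4S)$. This integral is at most $1/(2S)$, so a phase has at most $2/\alpha^2$ steps and fixes $e^{O(S)}$ variables.

When the phase ends, either $h\equiv1$ and we are done, or $\theta^+(h)\le\theta_1$. In the second case the hypothesis on windows gives $\theta^-(h)\le\theta_0-1/(2S)$. After $\lceil2S\ln(5m)\rceil$ phases, $h$ has mean $1/4$ at some bias $p\le1/(5m)$. A $0$-certificate of size at most $m$ would bound this mean by $mp\le1/5$, so there is none.
\end{proof}

Taking $m$ to be the number of variables yields a certificate, but one whose size depends on that number. To remove the dependence we use the lemma twice. The first use produces a restriction with only $\kappa(f)^2$ variables that still has no small certificate.

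\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $\Delta_*$ be the least window of a nonconstant restriction of $f$, and let $S=\max\{1,1/\Delta_*\}$. Some restriction is a single variable, so $\Delta_*\le2\ln3$ and $S=O(1/\Delta_*)$. Let $k=\kappa(f)$, and let $B=e^{O(S)}\ln k$ be the bound of Lemma~\ref{lem:push} for $m=k^2$. It suffices to prove $k\le2B$, since this gives $\ln k=O(S)$.

Suppose $k>2B$. Choose a restriction $g$ with no certificate of size less than $k$, and apply Lemma~\ref{lem:push}. By duality assume $b=1$, and put $g'=g_{J\to1}$. Every $0$-certificate of $g'$ has size greater than $k^2$. Every $1$-certificate of $g'$ has size at least $k-B>B$.

We claim that $g'$ has disjoint $1$-certificates $A_1,\dots,A_k$, each of size at most $k$. Suppose that fewer than $k$ have been found, with union $U$. The function $g'_{U\to0}$ is a restriction of $f$, so it has a certificate $A$ of size at most $k$, disjoint from $U$. If $A$ were a $0$-certificate, then $U\cup A$ would be a $0$-certificate of $g'$ of size at most $k^2$. So $A$ is a $1$-certificate of $g'_{U\to0}$, and by monotonicity of $g'$. This proves the claim.

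Obtain $g''$ from $g'$ by setting all variables outside $A_1\cup\dots\cup A_k$ to $0$. A $0$-certificate of $g''$ meets every $A_t$, and a $1$-certificate of $g''$ is also one of $g'$. So $g''$ has no certificate of size at most $B$, and in particular it is not constant.

Now apply Lemma~\ref{lem:push} to $g''$, obtaining $J'$ and $b'$ with $|J'|\le B$. The function $g''_{J'\to b'}$ has at most $k^2$ variables and no $(1-b')$-certificate of size at most $k^2$. Hence it is the constant $b'$. Thus $J'$ is a certificate of $g''$, a contradiction.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A short window leaks}
Theorem~\ref{thm:kappa} is trivial when $\kappa(f)=1$. Otherwise it follows from Theorem~\ref{thm:window} and the next lemma.

\begin{lemma}\label{lem:leak}
Suppose that $f$ is $(\eps,\eps',\delta,\rho)$-imitable with $\delta\le\rho/4$. Then $e^{\eps'}\ge\rho\eps/(4\Delta(g))$ for every nonconstant restriction $g$ of $f$.
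\end{lemma}
\begin{proof}
Write $\Delta=\Delta(g)$. A dataset is a single record $z\in\{0,\Delta,\dots,\lfloor\eps/\Delta\rfloor\Delta\}$. Candidates that $g$ sets to $1$ return a uniform score in $(2,3)$, and those it sets to $0$ return a uniform score in $(-3,-2)$. Each other candidate returns $\arctan(z+X)$ for a fresh standard logistic variable $X$. The logarithm of the logistic density is $1$-Lipschitz, so the candidates are $\eps$-DP.

The winning score exceeds $\arctan t$ with probability $\mu_g(z-t)$. So with probability $1/2$ it lies in $E_z=\arctan\big((z-\theta^+(g),\,z-\theta^-(g)]\big)$. An imitating algorithm returns a score in $E_z$ with probability at least $\rho/2$ on the dataset $z$, and hence with probability at least $e^{-\eps'}\rho/4$ on the dataset $0$. The sets $E_z$ are disjoint, and there are at least $\eps/\Delta$ of them.
\end{proof}

\subsection{Large width leaks}
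The parameter $\kappa$ concerns the comparison of the winning score with one threshold. The identity of the winner can encode many such comparisons. We bound their number by counting information.

\begin{theorem}\label{thm:width}
There is an absolute constant $C_2$ such that the following holds. Let $k=\kappa(f)$ and $\eps\in(0,1]$. If $f$ is $(\eps,1,\delta,\rho)$-imitable with $\delta\le\rho\eps^2/(C_2k)$, then $w(f)\le2^{C_2k}\eps^{-2}\ln(2/\rho)$.
\end{theorem}
\begin{proof}
Assume $w=w(f)\ge1$, and take a menu with no $(w-1)$-contender. Keep only the smallest and largest entry of each list. This creates no $(w-1)$-contender: if a partial assignment gives the same winning score when the other scores are all smallest and when they are all largest, it gives that score for everything in between. Let $n$ be the number of lists with two entries. Let a uniform $x\in\{0,1\}^n$ choose from them, with $1$ meaning the larger entry, and let $V(x)$ be the winning score. Each function $\one[V\ge t]$ is a restriction of $f$, possibly with irrelevant variables added, so Lemma~\ref{lem:tree} applies to it. Entropies below are in bits.

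\emph{Step 1: a statistic with high entropy and comparable sensitivity.}
Fix a value $v$ and take the tree that determines $\one[V\ge v]$ and $\one[V>v]$. A leaf on which $V=v$ gives a witness, so it has depth at least $w$. Hence
\[
\Pr[V=v]\le2^{-b},\qquad\text{where }b=\left\lfloor4^{-k}\left\lfloor\tfrac{w-1}{2k}\right\rfloor\right\rfloor .
\]
Let $F(v)=\Pr[V<v]$ and $Y=\lfloor2^bF(V)\rfloor\in\{0,\dots,2^b-1\}$. Each value of $Y$ has probability at most $2^{1-b}$, so $H(Y)\ge b-1$.

Binary search finds $Y$ by comparing $V$ with $b$ thresholds. By Lemma~\ref{lem:tree}, each comparison reads at most $d=2k4^k$ new bits in expectation, given the bits already read. Let $\sigma_i$ be the probability that flipping $x_i$ changes $Y$. Any bit whose flip changes $Y$ must be read, so $\sum_i\sigma_i\le bd$.

\emph{Step 2: a few noisy copies of $x$ remove most of the entropy.}
Let $z^1,\dots,z^T$ be noisy copies of $x$, in which each bit is correct independently with probability $e^{\eps/2}/(1+e^{\eps/2})$. Write $\bar z$ for all of them and $\bar z_i$ for their $i$-th bits. The binary entropy of $u$ is at most $2\sqrt{u(1-u)}$, so
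\[
H(x_i\mid\bar z_i)\le\sum_{\bar z_i}\sqrt{\Pr[\bar z_i\mid x_i=0]\Pr[\bar z_i\mid x_i=1]}=\cosh(\eps/4)^{-T}.
\]
Choose $T=O(k/\eps^2)$ to make this at most $1/(4d)$. The bits of $x$ are independent given $\bar z$, so
\[
H(Y\mid\bar z)=\sum_iI(Y;x_i\mid x_{<i},\bar z)\le\sum_iI(Y;x_i\mid x_{-i},\bar z)=\sum_i\sigma_iH(x_i\mid\bar z_i)\le b/4.
\]

\emph{Step 3: each copy reveals little.}
Fix $t\le T$ and condition on the values of $z^1,\dots,z^{t-1}$. Define candidates on a single record from $\{0,1\}^n\cup\{*\}$. On the record $*$, a candidate with two entries draws its bit $x_i$ from the current conditional law and returns the corresponding entry. On a record $z$ it does the same after conditioning also on $z^t=z$. The other candidates return their only entry. By Bayes' rule, each probability on $z$ is within a factor $e^{\eps/2}$ of its value on $*$. So the candidates are $\eps$-DP.

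Let $P_z$ be the conditional law of $Y$ given $z^t=z$. View $Y$ as a function of the output of $\Sel_f$, extend it arbitrarily to other outputs, and let $A$ be its law under the imitating algorithm on $*$. Imitation and privacy give $\rho P_z(E)\le eA(E)+\delta$ for all $E$. For $E=\{v:P_z(v)>(2e/\rho)A(v)\}$ this yields $P_z(E)\le2\delta/\rho$.

Let $A'$ be the average of $A$ and the uniform law on $\{0,\dots,2^b-1\}$. The ratio $P_z/A'$ is at most $4e/\rho$ off $E$, and at most $2^{b+1}$ everywhere. Mutual information is at most the average divergence $\E_z\,\mathrm{KL}(P_z\|A')$. Averaging over the conditioning, we get
\[
I(Y;z^t\mid z^1,\dots,z^{t-1})\le\log_2(4e/\rho)+(2\delta/\rho)(b+1).
\]

For large $C_2$ we have $\delta\le\rho/(8T)$. The three steps and the chain rule now give
\[
b-1\le H(Y)\le T\log_2(4e/\rho)+(b+1)/4+b/4 .
\]
So $b=O(k\eps^{-2}\ln(2/\rho))$, and the bound on $w$ follows from the definition of $b$.
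\end{proof}

\subsection{Many contenders leak under pure privacy}

\begin{theorem}\label{thm:pack}
If $f$ is $(\eps,c\eps,0,\rho)$-imitable for some $\eps\in(0,1]$, then $a(f)\le6c+\log_2(2/\rho)$.
\end{theorem}
\begin{proof}
Fix a menu with $N$ $s$-contenders. Choose a witness for each such $i$, and let $\tau_i$ be the score it gives to $i$. Whether $i$ wins depends only on which scores exceed $\tau_i$, so we may assume that the witness puts every other score it fixes at an end of its list. Shrink each list $L_j$ to its two ends and, if it is defined, $\tau_j$.

A dataset has $n=\lceil(2/\eps)\ln(4(s+1))\rceil$ records, each blank or the name of an $s$-contender. Candidate $j$ returns $v\in L_j$ with probability proportional to $e^{\eps n_{j,v}/2}$, where $n_{j,v}$ is the number of records whose witness assigns $v$ to $j$. Changing one record changes each count by at most $1$, so the candidates are $\eps$-DP.

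On $n$ copies of the name $i$, each candidate in the witness of $i$ misses its assigned score with probability at most $2e^{-\eps n/2}\le1/(2(s+1))$. So $i$ wins with probability at least $1/2$. By group privacy, the imitating algorithm returns the index $i$ on the all-blank dataset with probability at least $e^{-c\eps n}\rho/2$. Since $e^{\eps n}\le16e(s+1)^2\le(s+2)^6$, summing over $i$ gives $N\le(2/\rho)(s+2)^{6c}$.
\end{proof}

\section{Private selection for rules of bounded width}\label{sec:upper}

\subsection{Approximate privacy: the naive algorithm}

\begin{theorem}\label{thm:naive}
Let $w=w(f)$, $\eps\in(0,1]$, $\delta\in(0,1)$ and $T=\lceil4^{w+1}\ln(1/\delta)\rceil$. On $\eps$-DP candidates, $\Sel_f$ is $((w+1)T\eps,\delta)$-DP.
\end{theorem}
\begin{proof}
Let $Q_j,Q_j'$ be the laws of $\M_j$ on two adjacent datasets, and let $\pi=e^\eps/(1+e^\eps)<3/4$. The measures $R_j^0=(e^\eps Q_j-Q_j')/(e^\eps-1)$ and $R_j^1=(e^\eps Q_j'-Q_j)/(e^\eps-1)$ are probability measures, and
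\[
Q_j=\pi R_j^0+(1-\pi)R_j^1,\qquad Q_j'=(1-\pi)R_j^0+\pi R_j^1 .
\]
Draw one sample from each $R_j^0$ and each $R_j^1$, and condition on them. Their scores form a menu almost surely. The dataset affects only the independent bits that choose between the two samples of each candidate.

Read these bits in rounds, shrinking the list of a candidate to one entry once its bit has been read. In each round, take a witness for a $w$-contender of the current menu and read the bits of its at most $w+1$ candidates. They match the witness with probability at least $4^{-(w+1)}$, and then the output is known. So the process lasts more than $T$ rounds with probability at most $\delta$. Every shorter execution reads at most $(w+1)T$ bits, so its probabilities on the two datasets are within a factor $e^{(w+1)T\eps}$.
\end{proof}

The factor $\log(1/\delta)$ is needed for the naive algorithm even when $f$ is the maximum~\cite[Appendix B.1]{LT}.

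\subsection{Pure privacy: sampling from an envelope}
The law~\eqref{eq:law} can have poor pure privacy because a small tilt can change $\Pi_i$ by a large factor. For $\lambda\ge1$ we replace $\Pi_i$ by its envelope
\[
G_i(p)=\sup_{\theta\in\R^K}e^{-\lambda\|\theta\|}\,\Pi_i(p^\theta).
\]
Then $\Pi_i\le G_i\le1$ and $G_i(p^\theta)\le e^{\lambda\|\theta\|}G_i(p)$. The point to be proved is that this adds little total mass, for a value of $\lambda$ that does not depend on $K$. Below, $t\sim Q_i$ denotes the score of a sample from $Q_i$.

\begin{lemma}\label{lem:mass}
For all $k\ge1$, $a\ge0$ and $\gamma>0$ there is $\lambda\ge1$ such that the following holds. If $\kappa(f)\le k$ and $a(f)\le a$, then $\sum_i\E_{t\sim Q_i}G_i(p(t))\le1+\gamma$ for all $Q_1,\dots,Q_K$.
\end{lemma}
\begin{proof}
For $R>0$ define
\[
Z(R)=\sum_i\E_{t\sim Q_i}\sup_{\|\theta\|\le R}\Pi_i(p(t)^\theta),\qquad m=\lceil2e^R\rceil,\qquad\eta=e^{-2R}/3 .
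\]
We claim that for every integer $r_0\ge0$,
\begin{equation}\label{eq:Z}
Z(R)\le e^{2kr_0R}+\sum_{r\ge r_0}(2k(r+1)+2)^a\exp(-r\eta^{2k}).
\end{equation}

To prove it, we build one random menu $L$ that can represent all the tilts. For independent uniform $U_j\in(0,1)$, let $L_j$ consist of the quantiles of the score of $Q_j$ at levels $(U_j+l)/m$, for $l=0,\dots,m-1$. The lists are disjoint almost surely, and a uniform entry of $L_j$ is distributed as the score of $Q_j$.

Fix $i$ and $t$, and write $p=p(t)$. For $j\ne i$, the list $L_j$ lies wholly below $t$ with probability $\max\{0,1-mp_j\}$, and wholly above $t$ with probability $\max\{0,1-m(1-p_j)\}$. In these cases set $x_j=0$ and $x_j=1$ respectively. Otherwise call $j$ \emph{split}, which has probability zero if $p_j\in\{0,1\}$. Given $\theta$ with $\|\theta\|\le R$, let each split bit be $1$ independently with probability
\[
\omega_j(\theta)=\begin{cases}
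p_j^\theta/(mp_j)&\text{if }p_j<1/m,\\
1-(1-p_j^\theta)/(m(1-p_j))&\text{if }p_j>1-1/m,\\
p_j^\theta&\text{otherwise.}
\end{cases}
\]
Averaged over $L$, the bits $x_j$ are independent with means $p_j^\theta$.

Each value of a split bit has probability at least $\eta$, and at most $e^R$ times its probability at $\theta=0$. Indeed, $p_j^\theta/p_j$ and $(1-p_j^\theta)/(1-p_j)$ lie in $[e^{-R},e^R]$, and $e^{-R}/m\ge\eta$. This settles the third case. In the first case, $e^{-R}/m\le\omega_j(\theta)\le e^R/m\le1/2$ and $\omega_j(0)=1/m$, while $(1-e^{-R}/m)/(1-1/m)\le1+R$. The second case is symmetric.

Given the lists, apply Lemma~\ref{lem:tree} to $f_{\{i\}\to0}$ and $f_{\{i\}\to1}$ as functions of the split bits. The resulting tree decides whether $i$ is pivotal, and it does not depend on $\theta$ or on $L_i$. Let $s(i,t,L)$ be the least depth of a leaf at which $i$ is pivotal, or $\infty$ if there is none. Grouping these leaves by depth gives
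\[
\Pr\nolimits_\theta[i\text{ pivotal}\mid L]\le e^{2kr_0R}\Pr\nolimits_0[i\text{ pivotal}\mid L]+\sum_{r\ge r_0}\exp(-r\eta^{2k})\,\one[s(i,t,L)\le2k(r+1)].
\]
The right side does not depend on $\theta$. Average over $L$, take the supremum over $\theta$, average over $t\sim Q_i$, and sum over $i$. By~\eqref{eq:law} the first term contributes $e^{2kr_0R}$. In the second term we may generate $t$ as a uniform entry of $L_i$. Then $s(i,t,L)\le s$ implies that $i$ is an $s$-contender of $L$, and there are at most $(s+2)^a$ of those. This proves~\eqref{eq:Z}.

Taking $r_0=0$ shows that $Z(R)\le C_{k,a}e^{4k(a+1)R}$ for all $R>0$, where $C_{k,a}$ depends only on $k$ and $a$. For $R\le1$ we have $\eta\ge e^{-2}/3$. So by choosing $r_0$ large and then $R_0\le1$ small, both in terms of $k,a,\gamma$ only, we get $Z(R_0)\le1+\gamma/2$. Splitting the supremum in $G_i$ according to $\|\theta\|$,
\[
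\sum_i\E_{t\sim Q_i}G_i(p(t))\le Z(R_0)+\sum_{l\ge1}e^{-\lambda lR_0}Z((l+1)R_0).
\]
The last sum is at most $\gamma/2$ once $\lambda$ is large in terms of $k,a,\gamma$.
\end{proof}

A black-box algorithm does not know $p(t)$. The next lemma, proved in Appendix~\ref{app:bern}, replaces $G_i$ by a function that has a bounded unbiased estimator.

\begin{lemma}\label{lem:bern}
Let $\lambda\ge1$ and $\xi\in(0,1/2]$. There are $N=\mathrm{poly}(K/\xi)$ and tables $b_i:\{0,\dots,N\}^K\to[0,2]$ such that the following holds. Let $B_i(p)=\E\,b_i(X)$, where the $X_j\sim\mathrm{Bin}(N,p_j)$ are independent. Then for all $p$ and $\theta$,
\[
G_i(p)\le B_i(p)\le G_i(p)+3\xi\qquad\text{and}\qquad B_i(p^\theta)\le e^{(\lambda+1)\|\theta\|}B_i(p).
\]
\end{lemma}

\begin{algorithm}[ht]
\flushleft Input: an integer $N$, tables $b_1,\dots,b_K$, and sampling access to $\M_1(D),\dots,\M_K(D)$.

Repeat:
\begin{itemize}
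\item pick $i$ uniformly from $\{1,\dots,K\}$ and draw $y\sim\M_i(D)$;
\item for each $j$, draw $N$ fresh samples from $\M_j(D)$, and let $X_j$ count those scoring above $q(y)$;
\item with probability $b_i(X)/2$, return $(i,y)$ and stop.
\end{itemize}
\caption{Rejection sampling from the envelope.}\label{alg:env}
\end{algorithm}

As in~\cite{LT}, only the output is released, and the number of calls stays hidden.

\begin{theorem}\label{thm:pure}
Suppose $\kappa(f)\le k$ and $a(f)\le a$, and let $\beta\in(0,1)$. Take $\lambda$ from Lemma~\ref{lem:mass} with $\gamma=\beta/2$, and the tables from Lemma~\ref{lem:bern} with $\xi=\beta/(6K)$. Then Algorithm~\ref{alg:env} has the following properties.
\begin{enumerate}[(a)]
\item For every $\eps>0$, it is $(4\lambda+6)\eps$-DP on $\eps$-DP candidates.
\item It $(1-\beta)$-imitates $f$.
\item It makes at most $2K(KN+1)=\mathrm{poly}(K/\beta)$ calls in expectation.
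\end{enumerate}
\end{theorem}
\begin{proof}
Let $Z=\sum_i\E_{t\sim Q_i}B_i(p(t))$. Since $B_i\ge\Pi_i$ we have $Z\ge1$, and Lemma~\ref{lem:mass} gives $Z\le1+\gamma+3K\xi=1+\beta$. Each iteration stops with probability $Z/(2K)$, which gives (c). The output law is $Q_i(dy)B_i(p(q(y)))/Z$, and comparing it with~\eqref{eq:law} gives (b). Between adjacent datasets, $Q_i$ changes by a factor of at most $e^\eps$, and $B_i(p(q(y)))$ by a factor of at most $e^{2(\lambda+1)\eps}$. So the numerator and its total mass $Z$ each change by a factor of at most $e^{(2\lambda+3)\eps}$. This gives (a).
\end{proof}

\subsection{The classification}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part (a), Theorem~\ref{thm:naive} shows that bounded width suffices. Conversely, let $\F$ be free under approximate DP with constants $c\ge2$ and $\rho$. Put $\eps_\delta=1/(c\ln(1/\delta))$. Every $f\in\F$ is $(\eps_\delta,1,\delta,\rho)$-imitable for all $\delta\le1/2$. Theorem~\ref{thm:kappa} with $\delta=\rho/4$ bounds $\kappa$ on $\F$ by some $k$. Since $\delta\ln^2(1/\delta)\to0$, we can next fix a $\delta$ with $\delta\le\rho\eps_\delta^2/(C_2k)$. Theorem~\ref{thm:width} then bounds $w$ on $\F$.

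For part (b), a family that is free under pure DP is also free under approximate DP. So $w$ is bounded by part (a), and $a$ is bounded by Theorem~\ref{thm:pack}. The converse follows from Lemma~\ref{lem:kw} and Theorem~\ref{thm:pure}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Nested selection}
Let $f_{m,d}$ be the rule given by the complete $m$-ary tree of depth $d$, with levels alternating between max and min and with $K=m^d$ distinct candidates at the leaves. That such formulas have sharp thresholds is well known (see, e.g.,~\cite{OW}), and we include the short calculation.

\begin{theorem}\label{thm:nested}
Fix $d\ge2$ and let $m$ be sufficiently large. The constants below depend only on $d$.
\begin{enumerate}[(a)]
\item For every $\eps>0$, $f_{m,d}$ is $(\eps,O(\eps\log^{d-1}K),0,\frac1{16})$-imitable, by a black-box algorithm.
\item If $f_{m,d}$ is $(\eps,1,\delta,\rho)$-imitable with $\delta\le\rho/4$, then $1/\eps=\Omega(\rho\log^{d-1}K)$.
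\end{enumerate}
\end{theorem}
\begin{proof}
For part (a), make each gate below the root noisy: with probability $1/K$ it forwards the output of a uniformly random child. Suppose the children of a noisy min gate have laws $Q_1,\dots,Q_m$ and are $\eps_1$-DP. Its output law is
\[
Q_i(dy)\Big((1-\tfrac1K)u+\tfrac1{Km}\Big),\qquad u=\prod_{j\ne i}p_j(q(y)).
\]
Along a tilt of unit speed, $|u'|\le u\sum_{j\ne i}(1-p_j)\le u\ln(1/u)$. This is at most $\ln(Km)\max\{u,1/(Km)\}$. So the logarithm of the bracket moves at speed at most $\ln(Km)$, and the gate is $(1+2\ln(Km))\eps_1$-DP. Max gates are symmetric. Thus each noisy subtree of the root is $O(\eps\log^{d-1}K)$-DP.

There are fewer than $K$ noisy gates. If every subtree is run once, all of them act exactly with probability at least $(1-1/K)^K\ge1/4$, independently of the samples. Applying Lemma~\ref{lem:LT} at the root, with the noisy subtrees as candidates, costs a further factor $3$ in privacy and $1/4$ in imitation.

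For part (b), by Lemma~\ref{lem:leak} it suffices to show $\Delta(f_{m,d})=O((\ln m)^{1-d})$. By duality assume the bottom gates are maxima. Let $\phi(u)=(1-u)^m$. At bias $p$, the $d$-th iterate of $\phi$ at $p$ is the mean of either $f_{m,d}$ or $1-f_{m,d}$. So the window corresponds to the interval of biases $W_d$, where $W_0=[1/4,3/4]$ and $W_{l+1}=\phi^{-1}(W_l)$.

From $1-mu\le\phi(u)\le e^{-mu}$ we get $W_1\subseteq[\frac1{4m},\frac{\ln4}m]$, and by induction $W_l\subseteq[\frac1{4m},\frac{\ln(4m)}m]$ for all $l\ge1$. For $l\ge1$ and $u\in W_{l+1}$,
\[
\left|\frac{d\ln\phi}{d\ln u}\right|=\frac{mu}{1-u}\ge\ln\frac1{\phi(u)}\ge\ln\frac m{\ln(4m)}.
\]
On the logarithmic scale, then, $W_1$ has length $O(1)$ and $W_d$ has length $O((\ln m)^{1-d})$. Since $W_d\subseteq(0,1/2]$, its length in log-odds is at most twice that.
\end{proof}

Every certificate of $f_{m,2}$ has at least $m$ variables, so $\kappa(f_{m,2})\ge m$. Part (a) therefore shows that Theorem~\ref{thm:kappa} is tight at $\eps'=1$ and $\rho=1/16$. Together with Lemma~\ref{lem:leak}, it also shows that every nonconstant restriction of $f_{m,2}$ has window $\Omega(1/\log m)$. So Theorem~\ref{thm:window} is tight too.

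\subsection{Best team by weakest member}
Call the largest entry of a candidate's list its \emph{top}.

\begin{theorem}\label{thm:teams}
Suppose $V_f(q)=\max_{T\in\mathcal T}\min_{j\in T}q_j$, where every team $T\in\mathcal T$ has between $1$ and $r$ members. Then $w(f)\le r-1$ and $a(f)\le r$. Hence for fixed $r$ these rules are free under pure DP.
\end{theorem}
\begin{proof}
Given a menu, choose a team whose smallest top is largest, and put its members at their tops. No team can do better, so this is a witness, and $w(f)\le r-1$.

Now suppose the menu has $N$ $s$-contenders. For each one, $i$, fix a witness. Let $\tau_i$ be the score it gives to $i$, and let $A_i$ be the set of candidates it fixes below $\tau_i$. Any completion of the witness has a team $T_i\ni i$ whose other members score above $\tau_i$. So $T_i\cap A_i=\emptyset$, and all tops in $T_i$ are at least $\tau_i$.

If $\tau_j>\tau_i$, then $T_j$ meets $A_i\cup\{i\}$. Otherwise $T_j$ would beat $\tau_i$ when the witness of $i$ is completed with tops. Go through the contenders in increasing order of $\tau_i$, and whenever one is kept, discard the later contenders in $A_i$. At least $N/(s+1)$ are kept. Among them, $A_i\cup\{i\}$ is disjoint from $T_i\setminus\{i\}$ and meets $T_j\setminus\{j\}$ for every later $j$.

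Frankl's skew form of Bollob\'as's theorem~\cite{Fra} says that a sequence of pairs of sets with this pattern, of sizes at most $u$ and $v$, has length at most $\binom{u+v}v$. Hence $N\le(s+1)\binom{s+r}{r-1}\le(s+2)^r$.
\end{proof}

The $r$-th largest of $K$ scores is such a rule, and it has $\kappa\ge\min\{r,K+1-r\}$. Negating scores handles the $r$-th smallest. So a family of order statistics is free, in either sense, exactly when $\min\{r,K+1-r\}$ is bounded.

\subsection{Pure versus approximate privacy}
Take $n$ pairs of candidates $\{(l,0),(l,1)\}$, and one further candidate $c_z$ for each $z\in\{0,1\}^n$, so that $K=2^n+2n$. Let $h_n$ be the team rule whose teams are the $n$ pairs and the sets $T_z=\{(1,z_1),\dots,(n,z_n),c_z\}$.

\begin{theorem}
We have $w(h_n)\le2$ and $a(h_n)\ge n/\log_2(2n+2)$. Hence $\{h_n\}$ is free under approximate DP. For fixed $\rho$ and large $n$, if $h_n$ is $(\eps,c\eps,0,\rho)$-imitable for some $\eps\in(0,1]$, then $c=\Omega(\log K/\log\log K)$.
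\end{theorem}
\begin{proof}
Given a menu, choose the pair whose smaller top is largest. Let $t$ be that top, $i$ its owner, and $j$ the partner of $i$. Call a team \emph{live} if all its tops exceed $t$. No pair is live, so each pair has at most one member with top above $t$. Therefore at most one team is live. If there is one, it is some $T_z$, and it contains $j$ but not $i$.

If there is no live team, put $i$ and $j$ at their tops. Then $i$ wins. If the live team has a member other than $j$ with an entry below $t$, fix that entry as well, and again $i$ wins. In the remaining case, let $v>t$ be the smallest entry among the members of the live team other than $j$. Fix $v$, and put $j$ at its top. Then the smaller of these two scores wins. So $w(h_n)\le2$.

For the growth exponent, give each member of a pair one score above $1$ and one below $-1$, and give each $c_z$ a single score in $(-1,1)$. Putting every $(l,z_l)$ high and every $(l,1-z_l)$ low makes $c_z$ win. So there are at least $2^n$ $(2n)$-contenders. The remaining claims follow from Theorems~\ref{thm:naive} and~\ref{thm:pack}.
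\end{proof}

\section{Conclusions}
We have determined which min--max rules share the property that Liu and Talwar established for the maximum. Bounded width is necessary and sufficient under approximate privacy, and pure privacy requires polynomially many contenders in addition. In both cases the outcome is all or nothing. Either a family can be imitated with $\rho$ arbitrarily close to $1$ at an overhead independent of $K$, or it cannot be so imitated with any constant $\rho$.

The classification is qualitative. Our lower bound in terms of $\kappa$ is best possible, as are the bounds for alternating trees, but the general upper bounds are exponential in the width or worse. It would be interesting to know whether a polynomial dependence is possible, and whether Algorithm~\ref{alg:env} can be replaced by a computationally efficient algorithm with a nearly linear number of calls.

\begin{thebibliography}{99}
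\bibitem{BKLT} G.~Blanc, C.~Koch, J.~Lange, and L.-Y. Tan. The query complexity of certification. In \emph{STOC}, 2022. arXiv:2201.07736.
\bibitem{BCSZ} C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can always be extended. Preprint, 2018.
\bibitem{CHU} A.~Chaturvedi, M.~Henzinger, and J.~Upadhyay. Near-optimal generalized private testing. arXiv:2605.21601, 2026.
\bibitem{CL} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. In \emph{NeurIPS}, 2023.
\bibitem{CLNSS} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. Generalized private selection and testing with high confidence. In \emph{ITCS}, 2023. arXiv:2211.12063.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{Eld} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
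\bibitem{Fra} P.~Frankl. An extremal problem for two families of sets. \emph{European J. Combin.}, 3, 1982.
\bibitem{Fri} E.~Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J.~Bourgain. \emph{J. Amer. Math. Soc.}, 12, 1999.
\bibitem{GKKKMZ} B.~Ghazi, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, and C.~Zhang. Private hyperparameter tuning with ex-post guarantee. arXiv:2508.15183, 2025.
\bibitem{GLMRT} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. In \emph{SODA}, 2010.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{Hat} H.~Hatami. A structure theorem for Boolean functions with small total influences. \emph{Ann. of Math.}, 176, 2012.
\bibitem{JZJ} S.~Jiang, Q.~Zhang, and G.~Joshi. Optimized tradeoffs for private prediction with majority ensembling. \emph{Trans. Mach. Learn. Res.}, 2024. arXiv:2411.17965.
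\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath. The composition theorem for differential privacy. In \emph{ICML}, 2015.
\bibitem{KO} M.~S. Keane and G.~L. O'Brien. A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.}, 4, 1994.
\bibitem{KLLM} P.~Keevash, N.~Lifshitz, E.~Long, and D.~Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.}, 37, 2024. Numbering as in arXiv:1906.05568.
\bibitem{KRW} A.~Koskela, R.~Redberg, and Y.-X. Wang. Privacy profiles for private selection. In \emph{ICML}, 2024. arXiv:2402.06701.
\bibitem{LZ} C.~Lin and S.~Zhang. Sensitivity conjecture and log-rank conjecture for functions with small alternating numbers. In \emph{ICALP}, 2017.
\bibitem{LT} J.~Liu and K.~Talwar. Private selection from private candidates. In \emph{STOC}, 2019. Numbering as in arXiv:1811.07971.
\bibitem{NRS} K.~Nissim, S.~Raskhodnikova, and A.~Smith. Smooth sensitivity and sampling in private data analysis. In \emph{STOC}, 2007.
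\bibitem{OW} R.~O'Donnell and K.~Wimmer. Approximation by DNF: examples and counterexamples. In \emph{ICALP}, 2007.
\bibitem{PS} N.~Papernot and T.~Steinke. Hyperparameter tuning with R\'enyi differential privacy. In \emph{ICLR}, 2022. arXiv:2110.03620.
\end{thebibliography}

\appendix
\section{Deferred Proof of Lemma~\ref{lem:bern}}\label{app:bern}

Fix $i$ and write $G=G_i$. The function $\Pi_i$ is $1$-Lipschitz in each coordinate, and $|\partial p_j^\theta/\partial p_j|\le e^{|\theta_j|}$. Since $\lambda\ge1$, it follows that $G$ is $1$-Lipschitz in each coordinate.

We first smooth $G$. Let $\sigma=\xi/(4K)$ and $M=\ln(1/\sigma)$. Let $\ell(p)=\ln\frac p{1-p}\in[-\infty,\infty]$, and let $\mathrm{clip}$ denote truncation to $[-M,M]$, both applied coordinatewise. Let $\zeta$ have independent coordinates with a fixed smooth density supported in $[-1,1]$. Define
\[
\widetilde G(p)=\E\,G\Big(\ell^{-1}\big(\mathrm{clip}(\ell(p)+\sigma\zeta)\big)\Big).
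\]
The shift and the clipping each move a coordinate of $p$ by at most $\sigma$, so $|\widetilde G-G|\le2K\sigma=\xi/2$. Clipping does not increase distances, so $\widetilde G(p^\theta)\le e^{\lambda\|\theta\|}\widetilde G(p)$.

In the coordinates $\ell(p)$, the function $\widetilde G$ is the convolution of a $[0,1]$-valued function with a smooth product density at scale $\sigma$. Its partial derivatives of order $r\le2$ in those coordinates are therefore $O(\sigma^{-r})$. It is locally constant in $p_j$ unless $|\ell(p_j)|\le M+1$, in which case $p_j(1-p_j)=\Omega(\sigma)$. So $\widetilde G$ is smooth on the closed cube, and its first and second partial derivatives in $p$ are $O(\sigma^{-4})$. Differentiating the tilt inequality at $\theta=0$ gives
\[
\sum_jp_j(1-p_j)\,|\partial_j\widetilde G(p)|\le\lambda\widetilde G(p).
\]

Now set $b_i(X)=\widetilde G(X/N)+2\xi\in[0,2]$ and $B(p)=\E\,b_i(X)$. The derivative formula for Bernstein polynomials reads
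\[
\partial_jB(p)=\E\,\partial_j\widetilde G\big((X'+Ue_j)/N\big),
\]
where $X'_j\sim\mathrm{Bin}(N-1,p_j)$, the other coordinates of $X'$ are as in $X$, and $U$ is uniform on $[0,1]$. Each coordinate of $X/N$ and of $(X'+Ue_j)/N$ is at expected distance $O(N^{-1/2})$ from the corresponding coordinate of $p$. Hence $|B-\widetilde G-2\xi|$ and each $|\partial_jB-\partial_j\widetilde G|$ are $O(K\sigma^{-4}N^{-1/2})$.

Choose $N=\mathrm{poly}(K/\xi)$ so that these errors are at most $\xi/(2K)$. Then $G+\xi\le B\le G+3\xi$ and $B\ge\widetilde G$, and
\[
\sum_jp_j(1-p_j)\,|\partial_jB|\le\lambda\widetilde G+\xi\le(\lambda+1)B .
\]
Integrating the derivative of $\ln B$ along the path $u\mapsto p^{u\theta}$, for $0\le u\le1$, gives $B(p^\theta)\le e^{(\lambda+1)\|\theta\|}B(p)$. \qed

\end{document}
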